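# Deriving Actual Causation from Its Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beckers (2025b) defines actual causation as counterfactual dependence in some structural simplification of a nondeterministic causal model, and argues informally that this definition is singled out by its function in communication and learning. I turn that thesis into a theorem. Ask of a practice of citing causes that the cited structure suffice to explain what happened, and that claims based on a suitably coarser description never have to be withdrawn. There is a least such practice, and it is exactly Beckers's definition. Its transitive closure is the least order that preserves all explanations of the actual world, and also the least that preserves the timing of all events. This order is computable in polynomial time, although single verdicts are NP-complete. Reports of actual causes teach it at an optimal rate, and one report can replace exponentially many reports of counterfactual dependence. Lastly, I extend the account to Causal Bayesian Networks.

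**Keywords:** actual causation; nondeterminism; structural simplification; causal discovery

## 1 Introduction

Beckers (2025a) generalized structural causal models by allowing an equation to leave several values open. In such models one can delete an edge and let nondeterminism take its place. Beckers (2025b) used this operation to define actual causation, and proposed that a definition be judged by what it does for a learner instead of by its verdicts on examples.

The proposal addresses an old difficulty. There are far too many causal structures for examples to settle on a definition (Glymour et al., 2010), and intuitions about the examples are unstable (Beckers, 2026). But it leaves the decisive step informal. It does not state requirements that the function imposes and then show that they select one definition.

I here take that step. I state two requirements, neither of which mentions counterfactual dependence, and prove that Beckers's definition is the least relation meeting them (Theorem 3). The proof rests on viewing structural simplifications as partial orders. This view also shows what statements of actual causation convey, how hard that information is to compute and to learn, and how to obtain the probabilistic extension that Beckers left for future work.

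The next section recalls the formalism (Sec. 2), after which I sketch the idea (Sec. 3). I then identify the order that actual causes generate (Sec. 4), derive the definition (Sec. 5), and turn to learning (Sec. 6) and to probabilities (Sec. 7). All proofs are in the Appendix.

## 2 Nondeterministic Structural Causal Models

The notions in this section are those of Beckers (2025a,b), in lighter notation.

**Definition 1.** A *causal model* $M$ consists of a finite set $V$ of variables, each with a finite range of at least two values, a directed acyclic graph $G$ on $V$, and a function $f_Z$ for each $Z\in V$. This function maps each assignment to the parents $Pa_Z$ to a nonempty set of values of $Z$. A world $w$ is a *solution* if $w_Z\in f_Z(w_{Pa_Z})$ for all $Z$. A *setting* is a model together with a solution.

The intervention $X\leftarrow x$ deletes the edges into $X$ and makes $x$ its only possible value. Counterfactuals are evaluated in the *actualized refinement*, in which each $f_Z(w_{Pa_Z})$ is replaced by $\{w_Z\}$. I assume that this replacement has been made. Then $w$ is the only solution, and I write $M$ for the setting.

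Exogenous variables are treated as parentless variables and may count as causes. This changes no verdict about endogenous variables. I do not require an equation to depend on every listed parent.

For an assignment $s$ to any set $S$ of variables, $f_Z(s)$ is the union of $f_Z(a)$ over all parent assignments $a$ that agree with $s$ on $S\cap Pa_Z$. Call $S$ *sufficient* for $Z$ if $f_Z(w_S)=\{w_Z\}$. The set $Pa_Z$ is sufficient, and so is every superset of a sufficient set.

**Definition 2.** A *structural simplification* of a setting results from deleting edges so that

1. if $X\to Y$ is deleted, then $X$ is no longer an ancestor of $Y$, and
2. the remaining parents of each variable are sufficient for it.

The new equation for $Z$ maps an assignment $s$ to its remaining parents to $f_Z(s)$.

Condition 2 spells out Beckers's requirement that the simplified model be itself an actualized refinement at $w$.

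**Definition 3.** For $X\ne Y$, $Y$ *depends* on $X$ in $M$ if, for some $x'$, some solution of $M_{X\leftarrow x'}$ has $Y\ne w_Y$. The event $X=w_X$ is an *actual cause* of $Y=w_Y$ if $Y$ depends on $X$ in some structural simplification of $M$.

Write $AC(M)$ for the set of such pairs $(X,Y)$, and $R^+$ for the transitive closure of a relation $R$. A setting is *monotone* if all variables are binary and all equations are deterministic and nondecreasing.

## 3 Informal Summary and Motivation

Suppose a speaker says which events caused which. The listener chains these statements together and ignores every influence that the chains do not cover. What must the speaker say for this to work?

**Example 1 (Late Preemption).** Suzy and Billy throw rocks at a bottle. Suzy hits it, so Billy does not, and it shatters:
$$ST=1,\quad BT=1,\quad SH=ST,\quad BH=BT\wedge\neg SH,\quad BS=SH\vee BH.$$

Here $BS$ depends on nothing. A listener who hears only about dependence ignores both edges into $BS$, and can no longer tell why the bottle shattered. So the first requirement is *adequacy*: what is cited must suffice to explain what happened.

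**Example 2 (Overdetermination).** Let $A=1$, $B=1$, and $Y=A\vee B$.

Citing $A$ alone is adequate. But a speaker who works with the simplification that keeps only $B\to Y$ has to cite $B$, and her description explains the world correctly. She should not have to withdraw her claim on learning about $A$. So the second requirement is *persistence*: claims made from a coarser description remain valid in a finer one. This is a relative of Hall's (2004) thesis that causation is intrinsic to a process.

Citing every ancestor meets both requirements, but says nothing about the particular occasion. The question is how little one can cite. The answer will be: the actual causes.

## 4 Explanatory Orders

By an *order* I mean a strict partial order on $V$, viewed as a set of pairs. Write ${\downarrow}Z=\{P:P\prec Z\}$. Let $M|{\prec}$ keep just those edges that lie in $\prec$, with equations as in Definition 2.

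**Definition 4.** An order is *explanatory* if ${\downarrow}Z$ is sufficient for $Z$ for every $Z$. A *minimal order* is an explanatory order that properly contains no other. A *narrative* is a linear explanatory order.

**Lemma 1.**

(a) The structural simplifications of $M$ are exactly the settings $M|{\prec}$ with $\prec$ explanatory.

(b) The ancestor relation of $G$ is explanatory and contains every minimal order. Any order containing an explanatory order is explanatory.

(c) Let $\prec$ be explanatory. Then $(M|{\prec})|{\prec'}=M|({\prec}\cap{\prec'})$, and $\prec'$ is explanatory for $M|{\prec}$ iff ${\prec}\cap{\prec'}$ is explanatory for $M$. The minimal orders of $M|{\prec}$ are those of $M$ that are contained in $\prec$.

I now place actual causation between two other relations.

**Definition 5.** $X$ is an *immediate cause* of $Y$ if some narrative lists $X$ directly before $Y$ and ceases to be a narrative when the two are swapped. Write $IC$ for this relation.

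For the second relation, give each mechanism a latency $d(Z)>0$, and let it start as soon as enough of its inputs are in. Then $Z$ is settled at time
$$t(Z)=d(Z)+\min_{S\subseteq Pa_Z\text{ sufficient}}\ \max_{P\in S}\,t(P),\qquad\text{where }\max\emptyset=0.$$

**Definition 6.** $X$ *can hasten* $Y\neq X$ if, for some latencies, changing $d(X)$ alone changes $t(Y)$. Write $H$ for this relation.

Both notions have precedents. Narratives are the basic words of an antimatroid, and immediate causes correspond to its critical circuits (Korte et al., 1991). They also resemble factual difference-making (Andreas and Günther, 2025). The equation for $t$ is familiar from AND/OR scheduling (Möhring et al., 2004). Paul (1998) and Beckers and Vennekens (2018) use timing in analyses of causation. What is new is the connection to structural simplification.

**Theorem 1.** In every setting, $H$ is the union of the minimal orders, and
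$$IC\subseteq AC\subseteq H\subseteq IC^+.$$
In monotone settings, $AC=H$.

So the three relations have the same transitive closure. I call it the *causal order* of the setting. In monotone settings, Beckers's definition is exactly a claim about timing: for some latencies, the effect would have come later had the cause come later.

Example 2 shows that there need be no least explanatory order. Either edge can be ignored, but not both. There is, however, a largest body of structure that can be ignored whatever else is being ignored.

**Definition 7.** An order is *safe* if its intersection with every explanatory order is explanatory.

**Theorem 2.** For an order $\prec$ the following are equivalent:

(a) $\prec$ contains $AC(M)$;

(b) $\prec$ is safe;

(c) $\prec$ is explanatory and $AC(M|{\prec})=AC(M)$;

(d) $\prec$ is explanatory, and for all latencies $M|{\prec}$ and $M$ give the same times.

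The causal order is thus the least safe order. By (c), it is also all that the verdicts entail about who is an ancestor of whom, since some setting with the same world and the same verdicts has no further ancestor pairs.

## 5 Actual Causation

A *convention* $R$ assigns to every setting $M$ an acyclic relation $R(M)$ on its variables. Nothing is assumed about how it does so.

A description can be coarser than another by having fewer edges, as in Definition 2, or by having fewer variables. For $O\subseteq V$, call a directed path *hidden* if its interior avoids $O$.

**Definition 8.** The *marginal* $M_O$ is the following setting on $O$. The parents of $Z$ are the members of $O$ with a hidden path to $Z$. Its equation maps $a$ to the set of values that $Z$ takes in solutions of $M_{O\setminus\{Z\}\leftarrow a}$. (This set depends only on the values of the parents.) The marginal is *honest* if

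1. no variable outside $O$ that has an ancestor in $O$ has hidden paths to two members of $O$, and
2. every explanatory order of $M_O$ is the restriction of an explanatory order of $M$.

Condition 1 excludes omitted common causes, whose joint effects separate equations cannot record. Condition 2 says that omitting variables does not create explanations. For instance, omitting $SH$ and $BH$ from Example 1 gives $BS=ST\vee BT$. This marginal is not honest, for it explains the shattering without Suzy, which the full model cannot do.

The requirements can now be stated.

- **Adequacy.** $R(M)^+$ is explanatory.
- **Persistence.** $R(N)\subseteq R(M)$ whenever **(P1)** $N$ is a structural simplification of $M$, or **(P2)** $N$ is an honest marginal of $M$.

**Theorem 3.**

(a) $AC$ is adequate and persistent. Every adequate and persistent convention $R$ satisfies $AC(M)\subseteq R(M)$ in every setting.

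(b) The inclusion can fail if any one of Adequacy, P1, and P2 is dropped.

(c) Adequacy and P1 alone already imply $AC(M)^+\subseteq R(M)^+$.

Beckers's definition is therefore the unique least convention that fulfils the function. That dependence suffices for causation is usually a starting point. Here it is a consequence. The persistence of $AC$ under P2 is of separate interest, given the known sensitivity of definitions to the choice of variables (Halpern, 2016; Gallow, 2021).

Adequacy lets the listener use statements about all variables. One might demand more. Call $R$ *adequate in every vocabulary* if for all $M$ and $O$, some explanatory order of $M$ has its restriction to $O$ contained in $(R(M)\cap O^2)^+$. Actual causation fails this test. If $A=B=1$, $T=A+B$, and $Y=1$ iff $T\geq1$, then every explanatory order has $A\prec Y$, yet neither $A$ nor $B$ causes $Y$. The stronger demand also has a least solution.

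**Proposition 1.** $H$ is the least convention that satisfies P1 and is adequate in every vocabulary.

### 5.1 Other Definitions

Consider deterministic settings whose parentless variables are endogenous, as in Example 1.

Under the *modified Halpern–Pearl (HP) definition*, $T=w_T$ is a cause of $Y=w_Y$ if $T$ is a minimal set such that some intervention on $T$, together with holding some other variables at their actual values, changes $Y$. Any part of such a cause is also part of a cause under the original and updated HP definitions (Halpern, 2016, Thm. 2.2.3).

$X$ is a *direct NESS cause* of $Y$ if, for some $W$, the set $W\cup\{X\}$ is sufficient for $Y$ and $W$ is not. *NESS causation* is the transitive closure of this relation (Beckers, 2021).

**Theorem 4.** Let $R$ be NESS causation, or being part of a cause under any of the three HP definitions. Then $AC^+\subseteq R^+$ in all these settings, and there is one setting in which all four inclusions are strict. If no parent of a variable is an ancestor of another of its parents, then $AC^+$ equals NESS causation.

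All four rivals thus say enough, and each sometimes says more than is needed.

## 6 Causal Discovery

Deciding HP causation is intractable (Eiter and Lukasiewicz, 2002), and the recent complete enumeration method of Woydt et al. (2026) takes exponential time in the worst case. Beckers's definition is intractable too, but the order it conveys is not.

**Theorem 5.** Let equations be given as tables. Deciding whether $(X,Y)\in AC(M)$ is NP-complete, even for monotone settings with at most three parents per variable. The causal order $AC(M)^+$ is computable in polynomial time for all settings.

A *report* of a setting consists of its world and its relation $AC$. Consider a learner who receives $m$ reports and forms the transitive closure $\prec_m$ of all reported pairs. She need know nothing about the equations.

**Theorem 6.**

(a) Let settings be drawn independently from any distribution, with all their graphs contained in an unknown acyclic graph $G$ with $e$ edges. Then $\prec_m$ contains only ancestor pairs of $G$. If
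$$m\ \ge\ \frac{e\ln2+\ln(1/\delta)}{\varepsilon},$$
then with probability at least $1-\delta$, the order $\prec_m$ is safe for all settings outside a set of probability at most $\varepsilon$.

(b) The rate $e/\varepsilon$ is optimal. Let $k\ge1$ and $\varepsilon\le1/8$. For any learner who sees at most $k^2/(32\varepsilon)$ reports, there is an instance with $e\le k^2+k$ on which she fails with probability at least $1/4$. Here failing means that her order contains a non-ancestor pair, or is non-explanatory on a set of probability above $\varepsilon$.

(c) Suppose instead that the learner adaptively chooses arbitrary interventions on a fixed setting. Each time she is told the resulting world and all dependence statements that hold there. For monotone settings with $2k+2$ variables she needs, in the worst case, at least $\binom{2k}{k}/(6k+3)$ interventions to find with probability $2/3$ a safe order containing only ancestor pairs. A single report of actual causes always suffices.

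Parts (b) and (c) adapt standard arguments of Ehrenfeucht et al. (1989) and Angluin (1988). Note that in (c) both kinds of statement come from an informant who knows the model. The exponential gap is due to the concept that the informant uses.

## 7 Causal Bayesian Networks

Consider a Causal Bayesian Network with conditional probabilities $p_Z(z\mid a)$ and joint distribution $P$. One could apply Definition 3 to the model that allows every value of positive probability. But then arbitrarily little noise makes every ancestor a cause. I propose instead to randomize over nondeterministic settings.

**Definition 9.** Given $w$ with $P(w)>0$, draw independent thresholds $\theta_Z$ uniformly from $(0,\,p_Z(w_Z\mid w_{Pa_Z})]$. The setting $M^{w,\theta}$ has the equations
$$f_Z(a)=\begin{cases}\{w_Z\}&\text{if }p_Z(w_Z\mid a)\ge\theta_Z,\\ \{z\ne w_Z:p_Z(z\mid a)>0\}&\text{otherwise.}\end{cases}$$
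The *degree* to which $X$ causes $Y$ in $w$ is the probability that $(X,Y)\in AC(M^{w,\theta})$.

For deterministic networks this gives back Definition 3. For the network $X\to Y$ it gives
$$1-\frac{\min_{x'}p(y\mid x')}{p(y\mid x)},$$
which is the classical excess risk ratio (see Tian and Pearl, 2000). It differs from the probability of necessity of Watson and Beckers (2026), which can be positive when $X$ leaves the distribution of $Y$ unchanged.

Structural simplification extends as follows. Let $q_Z^\prec(w)$ be the minimum of $p_Z(w_Z\mid a)$ over all $a$ that agree with $w$ on ${\downarrow}Z$. The *loss* of an order is
$$\lambda(\prec)=1-\sum_w\prod_Zq_Z^\prec(w).$$
Suppose the edges outside $\prec$ are cut and each mechanism independently draws substitute inputs, for example as in Janzing et al. (2013). Whatever their distribution, the resulting joint distribution is at least $\prod_Z q_Z^\prec$ pointwise, as is $P$. So the two differ by at most $\lambda(\prec)$ in total variation.

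A *completion* of the network is a system $Z=g_Z(Pa_Z,N_Z)$, with independent noise terms $N_Z$, that induces the $p_Z$. Fixing the noise yields a deterministic setting on $V$.

**Theorem 7.** Draw $w$ from $P$ and then draw $\theta$.

(a) Given $w$, the probability that all orders in a given family are explanatory for $M^{w,\theta}$ is the maximum of the corresponding probability over all completions. One completion attains this maximum for all families at once. These maxima determine the distribution of the causal order given $w$, and it is continuous in the $p_Z$ wherever $P(w)>0$.

(b) An order $\prec$ satisfies $\lambda({\prec}\cap{\prec'})=\lambda(\prec')$ for all orders $\prec'$ iff it contains every pair that has positive degree in some world.

(c) After $m$ independent reports, with $m$ as in Theorem 6(a), with probability at least $1-\delta$ we have $\lambda(\prec_m)\le\varepsilon$ and
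$$\lambda({\prec_m}\cap{\prec'})\le\lambda(\prec')+\varepsilon\quad\text{for all orders }\prec'.$$

So every trade-off between structure and accuracy that the true network offers is available, up to $\varepsilon$, inside the learned order. This requires no faithfulness, no positivity, and no bound on the sizes of the ranges.

## 8 Conclusion

Beckers's definition is the least way of citing causes that explains what happened and persists when a description is refined. It conveys the least structure that is safe to retain, and that structure is easy to compute and to learn from reports.

These results take structural simplification as the notion of ignoring an influence, and another notion could select another definition. In the probabilistic case, Theorem 7(a) fixes the distribution of the causal order, but I do not claim that the individual degrees are uniquely forced. Whether they are, and how to treat networks with latent confounding, remain open.

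## Appendix: Proofs of Theorems

All equations return nonempty sets. So an assignment that satisfies the equations on a set closed under taking parents always extends to a solution. A pair $X\prec Y$ is a *cover* if no variable lies strictly between the two.

### Proof of Lemma 1

(a) Suppose a subgraph satisfies condition 1 of Definition 2, and let $\prec$ be its ancestor relation. Then its edges are exactly the edges of $G$ that lie in $\prec$. Conversely, for any order $\prec$, every ancestor pair of $M|{\prec}$ lies in $\prec$ and no deleted edge does, so condition 1 holds. In both directions, condition 2 says that $\prec$ is explanatory.

(c) Both sides of the equation keep the same edges and take the union of $f_Z$ over the same parent assignments. This also gives the second claim. It follows that if $\prec'$ is explanatory for $M|{\prec}$, so is ${\prec}\cap{\prec'}$. Hence the minimal orders of $M|{\prec}$ lie inside $\prec$. For orders inside $\prec$, being explanatory for $M|{\prec}$ and for $M$ coincide.

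(b) Parent sets and supersets of sufficient sets are sufficient. For the claim about minimal orders, apply (c) to the ancestor relation. ∎

### Proof of Theorem 1

Let $J$ be the union of the minimal orders.

**Step 1: $IC$ is the set of covers of minimal orders.** Deleting a cover $(X,Y)$ from an order leaves an order, and only the predecessors of $Y$ change. Therefore:

> (∗) If $(X,Y)$ is a cover of a minimal order, then ${\downarrow}Y\setminus\{X\}$ is not sufficient for $Y$.

Given such a cover, take a linear extension that lists first ${\downarrow}Y\setminus\{X\}$, then $X$, then $Y$. It is a narrative, and by (∗) the swap destroys it.

Conversely, let a narrative witness $(X,Y)\in IC$. Then the variables before $X$ are not sufficient for $Y$. So any minimal order inside the narrative contains $(X,Y)$, and the pair is a cover because $X$ and $Y$ are adjacent. Note also that $X\in Pa_Y$, since adding $X$ makes a set sufficient for $Y$.

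A finite order is the closure of its covers, so $J\subseteq IC^+$.

**Step 2: $IC\subseteq AC$.** Let the narrative $\prec$ witness $(X,Y)\in IC$. Some parent assignment $a$ agrees with $w$ on ${\downarrow}X$ and allows a value $y'\ne w_Y$. In $(M|{\prec})_{X\leftarrow a_X}$, give ${\downarrow}X$ its actual values, $X$ the value $a_X$, and $Y$ the value $y'$. This extends to a solution, so $Y$ depends on $X$ in $M|{\prec}$.

**Step 3: $AC\subseteq J$.** Deleting further edges only enlarges the sets of allowed values, so it preserves every solution under every intervention. Hence
$$(X,Y)\in AC(M)\iff Y\text{ depends on }X\text{ in }M|{\prec}\text{ for some minimal order }\prec.\tag{1}$$
In $(M|{\prec})_{X\leftarrow x'}$, induction along $\prec$ shows that every $Z$ with $X\not\preceq Z$ keeps its actual value. So dependence implies $X\prec Y$.

**Step 4: $H\subseteq J$.** Fix latencies. Let $\ell_\prec(Z)=d(Z)+\max_{P\prec Z}\ell_\prec(P)$, the largest total latency of a chain ending in $Z$. If $\prec$ is explanatory, induction along $\prec$ gives $t\le\ell_\prec$.

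Now put $P\prec_0Z$ iff $t(P)\le t(Z)-d(Z)$. This is an order because latencies are positive. It is explanatory by the definition of $t$, and induction gives $\ell_{\prec_0}\le t$. Since $\ell_\prec$ cannot increase when $\prec$ shrinks,
$$t(Y)=\min\{\ell_\prec(Y):{\prec}\text{ is a minimal order}\}.\tag{2}$$
If $X\neq Y$ and $(X,Y)\notin J$, no term on the right involves $d(X)$.

**Step 5: $J\subseteq H$.** Let $X=V_0,V_1,\dots,V_k=Y$ be a chain of covers in a minimal order. The sets ${\downarrow}V_1\subset\dots\subset{\downarrow}V_k$ are downward closed. Moreover $V_{i-1}$ is maximal in ${\downarrow}V_i$ and lies outside ${\downarrow}V_{i-1}$. So in some linear extension, each ${\downarrow}V_i$ with $i\geq 1$ is an initial segment ending in $V_{i-1}$.

Let $\pi(Z)$ be the position of $Z$ in this narrative. Let $r(Z)<\pi(Z)$ be the length of the shortest initial segment sufficient for $Z$. By (∗), $r(V_i)=\pi(V_{i-1})$. With latencies $d=\pi-r$, induction along $G$ gives $t=\pi$.

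Raise $d(X)$ by $1/2$ and call the new times $t'$. No time decreases, and $t'(V_0)\ge\pi(V_0)+1/2$. Every set sufficient for $V_i$ contains either $V_{i-1}$ or a variable at position at least $\pi(V_{i-1})+1$. By induction, $t'(V_i)\ge\pi(V_i)+1/2$ for all $i$. In particular, the time of $Y$ changes.

**Step 6: $J\subseteq AC$ in monotone settings.** Let $X\prec Y$ in a minimal order. Exchanging 0 and 1 everywhere preserves monotonicity, so assume $w_X=1$. Let $w'$ be 0 on every $Z\succeq X$ and agree with $w$ elsewhere. I show by induction along $\prec$ that each $Z\succ X$ has $w_Z=1$ and $0\in f_Z(w'_{{\downarrow}Z})$.

Choose a cover $(P,Z)$ with $P\succeq X$, so that $w_P=1$. By (∗), some $a$ agrees with $w$ on ${\downarrow}Z\setminus\{P\}$ and gives $Z$ a non-actual value. As ${\downarrow}Z$ is sufficient, $a_P=0$, and raising $a_P$ to 1 restores $w_Z$. By monotonicity, $w_Z=1$ and $f_Z(a)=\{0\}$. Lowering coordinates of $a$ until it agrees with $w'$ on ${\downarrow}Z$ keeps the value 0. This completes the induction.

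Variables not above or equal to $X$ have only actual predecessors in $w'$. So $w'$ solves $(M|{\prec})_{X\leftarrow0}$, and $w'_Y\ne w_Y$. ∎

### Proof of Theorem 2

By Theorem 1, (a) holds iff $\prec$ contains every minimal order.

Suppose it does. Any explanatory $\prec'$ contains a minimal order, hence so does ${\prec}\cap{\prec'}$. This gives (b). By Lemma 1, $\prec$ is explanatory, $M|{\prec}$ has the same minimal orders as $M$, and these yield the same simplifications. Now (1) gives (c) and (2) gives (d).

Conversely, assume (b) and let $\prec'$ be minimal. Then ${\prec}\cap{\prec'}$ is explanatory, so it equals $\prec'$. This gives (a). Finally, both $AC(M|{\prec})$ and $H(M|{\prec})$ lie inside $\prec$, by Theorem 1 and Lemma 1(c). So (c) implies $AC(M)\subseteq{\prec}$, and (d) implies $AC(M)\subseteq H(M)\subseteq{\prec}$. ∎

### Proof of Theorem 3

**(a) $AC$ satisfies Adequacy and P1.** The relation $AC$ lies inside the ancestor relation, so it is acyclic. Its closure contains a minimal order by Theorem 1, so it is adequate. By Lemma 1, a simplification of a simplification is a simplification, which gives P1.

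**$AC$ satisfies P2.** Let $M_O$ be honest and $(X,Y)\in AC(M_O)$. Take an explanatory order $\prec$ of $M_O$ and a solution $w'$ of $(M_O|{\prec})_{X\leftarrow x'}$ with $w'_Y\ne w_Y$. By honesty, $\prec$ is the restriction of an explanatory order $\prec^*$ of $M$. Below, ${\downarrow}Z$ refers to $\prec$.

Let $K$ be the set of variables outside $O$ with no ancestor in $O$. For $Z\in O\setminus\{X\}$, let $D_Z$ be the set of variables $P\notin O\cup K$ that have a hidden path to $Z$ and satisfy $P\prec^*Z$. By condition 1 of honesty, the sets $D_Z$ are disjoint.

For each such $Z$, the world $w'$ satisfies the simplified marginal equation. So there are an assignment $a$ to $O\setminus\{Z\}$ that agrees with $w'$ on ${\downarrow}Z$, and a solution $s^Z$ of $M_{O\setminus\{Z\}\leftarrow a}$ in which $Z=w'_Z$. This solution agrees with $w$ on $K$.

Define $v$ to be $w'$ on $O$, $w$ on $K$, and $s^Z$ on each $D_Z$. Let $Q\in D_Z\cup\{Z\}$. Any parent of $Q$ in $M|{\prec^*}$ is $\prec^*$-below $Z$ and has a hidden path to $Z$. It therefore lies in ${\downarrow}Z\cup K\cup D_Z$, where $v$ agrees with $s^Z$. Since $s^Z$ satisfies the original equation for $Q$, the assignment $v$ satisfies the simplified one.

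The equations for $K$ are satisfied as well, and $v_X=x'$. The domain of $v$ is closed under taking parents in $(M|{\prec^*})_{X\leftarrow x'}$, so $v$ extends to a solution. Thus $(X,Y)\in AC(M)$.

**$AC$ is least.** Let $R$ be adequate and persistent. Let $Y$ depend on $X$ in a structural simplification $N$ of $M$, and put $O=\{X,Y\}$. Then $X$ is an ancestor of $Y$ in $N$, and the empty set is not sufficient for $Y$ in $N_O$. So $\{(X,Y)\}$ is the only explanatory order of $N_O$, and it is the restriction of the ancestor relation of $N$. Also, a variable with an ancestor in $O$ is a descendant of $X$, and so has no path to $X$. Hence $N_O$ is honest. Adequacy, P2, and P1 give in turn
$$(X,Y)\in R(N_O)\subseteq R(N)\subseteq R(M).$$

**(b)** The empty convention satisfies P1 and P2.

The convention $IC$ is adequate by Theorem 1, and satisfies P1 by Step 1 and Lemma 1(c). It omits the actual cause pair $(X,Z)$ of the chain $X=1$, $Y=X$, $Z=Y$.

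Lastly, let $R$ agree with $AC$ except that it omits $(B,Y)$ in Example 2. This convention is adequate. It satisfies P2 because no proper marginal of that setting has any actual causes.

**(c)** Let $\prec$ be a minimal order of $M$. By Lemma 1(c), every explanatory order of $M|{\prec}$ contains $\prec$. Hence ${\prec}\subseteq R(M|{\prec})^+\subseteq R(M)^+$. Now apply Theorem 1. ∎

### Proof of Proposition 1

$H$ is the union of the minimal orders. So it satisfies P1 by Lemma 1(c), and any minimal order witnesses its adequacy in every vocabulary.

Let $R$ satisfy both conditions, and let $X\prec Y$ in a minimal order. Every explanatory order of $M|{\prec}$ contains $(X,Y)$. Adequacy for $O=\{X,Y\}$ gives $(X,Y)\in R(M|{\prec})\subseteq R(M)$. ∎

### Proof of Theorem 4

By Theorem 1 it suffices to show $IC\subseteq R$. Let a narrative witness $(X,Y)\in IC$, and let $F$ be the set of variables before $X$. Taking $W=F$ shows that $X$ is a direct NESS cause.

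For the HP definitions, induction along the narrative shows the following. An initial segment keeps its actual values under any intervention that gives none of its members a non-actual value.

Since $F$ is not sufficient for $Y$, some intervention on $Pa_Y\setminus F$ therefore changes $Y$. Hence some $T\subseteq Pa_Y\setminus F$ is a modified HP cause. If $X\notin T$, the witnessing intervention would leave the initial segment $F\cup\{X,Y\}$ at its actual values, a contradiction. So $X$ is part of a cause under the modified definition, and thus under the other two.

For strictness, let $X=1$, let $K=X$ have range $\{0,1,2\}$, let $A=1$ iff $K\ne2$, and let $Y=X\vee A$. Every explanatory order contains $X\prec K\prec A$, and it contains $X\prec Y$ either directly or through $A$. These pairs generate an explanatory order, so $(A,Y)\notin AC^+$. Yet $A$ is a direct NESS cause of $Y$. Moreover $\{X,A\}$ is a modified HP cause. Setting both to 0 changes $Y$, whereas intervening on only one leaves the other at 1, whatever is held fixed.

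For the last claim, let $W\subseteq Pa_Y$ witness that $X$ is a direct NESS cause of $Y$. Let $F$ consist of $W$ and all ancestors of members of $W\cup\{X\}$. By the assumption on the graph, $F\cap Pa_Y=W$. List $F$ in topological order, then $X$, then $Y$, then the remaining variables in topological order. This narrative witnesses $(X,Y)\in IC$. ∎

### Proof of Theorem 5

**The causal order.** Call a set *feasible* if it can be listed so that the predecessors of each member are sufficient for it. Such a list extends to a narrative by appending the other variables in topological order. Unions of feasible sets are feasible. So for each $B$ there is a largest feasible set $D(B)$ disjoint from $B$, and adding variables greedily finds it.

We have $(X,Y)\in IC$ iff there is a feasible $F$ avoiding $X$ and $Y$ such that $F$ is sufficient for $X$, $F$ is not sufficient for $Y$, and $F\cup\{X\}$ is sufficient for $Y$. If $F$ works, so does $D(\{Y\}\cup(Pa_Y\setminus F))$, because this set contains $F$ and contains the same parents of $Y$.

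It is therefore enough to test $D(\{Y\}\cup B)$ for all $B\subseteq Pa_Y$. There are no more such sets than rows in the table for $Y$, and sufficiency is tested by scanning a table. So $IC$, and with it $IC^+=AC^+$, is computable in polynomial time.

**Single verdicts.** An explanatory order, a value $x'$, and a counterfactual solution form a certificate, so the problem is in NP. For hardness I reduce from 3SAT, in the manner of the path problem with forbidden pairs (Gabow et al., 1976).

Take a formula with variables $x_1,\dots,x_n$ and clauses $C_1,\dots,C_c$. Introduce parentless variables $X=V_0$ and $Q_\ell$ for each literal $\ell$, all equal to 1. For $1\le i\le n$ put
$$A_\ell=V_{i-1}\wedge Q_{\neg\ell}\quad(\ell\in\{x_i,\neg x_i\}),\qquad V_i=A_{x_i}\vee A_{\neg x_i}.$$
For $1\le j\le c$ put
$$B_{j,\ell}=V_{n+j-1}\vee Q_\ell\quad(\ell\in C_j),\qquad V_{n+j}=\bigwedge_{\ell\in C_j}B_{j,\ell}.$$
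Let $Y=V_{n+c}$. All actual values are 1. So a simplification keeps all edges into each conjunction and at least one edge into each disjunction. A disjunction can then be 0 iff all its remaining parents are 0.

Given a satisfying assignment, delete $A_\ell\to V_i$ for every false $\ell$, and every $Q_\ell\to B_{j,\ell}$ with $\ell$ true. A false literal's $A_\ell$ is now childless. A true literal's $Q_\ell$ has only the childless $A_{\neg\ell}$ as a child. So this is a structural simplification. Under $X\leftarrow0$ every $V_i$ can be 0, so $X$ causes $Y$.

Conversely, take a simplification and a solution under $X\leftarrow0$ with $Y=0$. All $Q_\ell$ are still 1. Work backwards from $Y$. For each clause some $B_{j,\ell}$ is 0, so that $Q_\ell\to B_{j,\ell}$ was deleted, $V_{n+j-1}\to B_{j,\ell}$ remains, and $V_{n+j-1}=0$. For each $i\le n$ some remaining parent $A_{\ell_i}$ of $V_i$ is 0, so that $V_{i-1}=0$.

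These choices form a path from $X$ to $Y$ in the simplified graph. Thus each $Q_{\neg\ell_i}$ is an ancestor of each chosen $B_{j,\ell}$. By condition 1 of Definition 2, no chosen $\ell$ equals any $\neg\ell_i$. Making all $\ell_i$ true therefore satisfies every clause. ∎

### Proof of Theorem 6

(a) By Theorem 1, $\prec_m$ is the closure of a set of immediate cause pairs, and these are edges of $G$. So it is one of at most $2^e$ orders, all consisting of ancestor pairs. By Theorem 2 it is safe for every sampled setting. A fixed order that is unsafe with probability above $\varepsilon$ is safe for all $m$ samples with probability at most $\exp(-\varepsilon m)$. The union bound gives the result.

(b) Choose $E\subseteq\{1,\dots,k\}^2$ uniformly at random. Take parentless binary variables $X_1,\dots,X_k$, all equal to 1, and a parentless $U$ with range $\{0,*\}\cup\{1,\dots,k\}^2$. For $1\le j\le k$, let $Y_j=0$ if $U=*$, let $Y_j=X_i$ if $U=(i,j)\in E$, and let $Y_j=1$ otherwise. The edges are $U\to Y_j$ for all $j$, and $X_i\to Y_j$ for $(i,j)\in E$.

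Draw a setting by giving $U$ each pair as its value with probability $8\varepsilon/k^2$, and the value 0 otherwise. The unique minimal order consists of all $(U,Y_j)$, together with $(X_i,Y_j)$ if $U=(i,j)\in E$. By Theorem 1 it equals $AC$. So a report reveals about $E$ only whether the drawn pair belongs to it.

The expected number of pairs drawn is at most $k^2/4$. By Markov's inequality, with probability at least $1/2$ at least $k^2/2$ pairs are unseen. Condition on such data and on the learner's random choices. The unseen pairs belong to $E$ independently, each with probability $1/2$.

If her order contains $(X_i,Y_j)$ for some unseen $(i,j)$, then it contains a non-ancestor pair with probability at least $1/2$. Otherwise, with probability at least $1/2$, at least $k^2/4$ unseen pairs lie in $E$. Her order is then non-explanatory on a set of probability at least $2\varepsilon$. So she fails with probability at least $1/4$ on average, and hence for some $E$.

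(c) Take parentless binary variables $X_1,\dots,X_{2k},Z$, all equal to 1. In $M_0$, let $Y=1$ iff more than $k$ of the $X_i$ are 1. For each $k$-element set $S$ of the $X_i$, let $M_S$ have $Y=1$ in those cases and also when $Z$ and all members of $S$ are 1.

In $M_0$, $Z$ is not an ancestor of $Y$. In $M_S$, a narrative that begins with $S,Z,Y$ shows that $Z$ is an immediate cause of $Y$, so every safe order contains $(Z,Y)$. The learner must thus output this pair with probability at most $1/3$ on $M_0$, and at least $2/3$ on every $M_S$.

The equations for $Y$ in $M_S$ and $M_0$ differ only at the input where $Z=1$ and the $X_i$ equal to 1 are exactly those in $S$. The answer to an intervention is determined by the equation for $Y$ at the resulting input and at the inputs differing from it in one coordinate. So each answer separates $M_0$ from at most $2k+1$ of the $M_S$.

Fix the learner's random choices and let her make $q$ interventions. Her run on $M_S$ is the same as on $M_0$ for all but $q(2k+1)$ sets $S$. Averaging over $S$ and her choices gives $q(2k+1)/\binom{2k}{k}\ge1/3$.

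Given one report, she can output $AC^+$, which is safe by Theorem 2. ∎

### Proof of Theorem 7

(a) Fix $w$ and a family of orders. Let $A_Z$ consist of $w_{Pa_Z}$ and all parent assignments that agree with $w$ on ${\downarrow}Z$ for some order in the family. In a completion, the world is $w$ and all these orders are explanatory iff $g_Z(a,N_Z)=w_Z$ for all $Z$ and all $a\in A_Z$. By independence, the probability of this event given $w$ is at most
$$\prod_Z\frac{\min_{a\in A_Z}p_Z(w_Z\mid a)}{p_Z(w_Z\mid w_{Pa_Z})}.\tag{3}$$

Take $N_Z$ uniform on $(0,1]$. Let $g_Z(a,N_Z)=w_Z$ iff $N_Z\le p_Z(w_Z\mid a)$, and divide the rest of the interval among the other values according to their probabilities. This completion attains (3) for every family.

In $M^{w,\theta}$, all orders in the family are explanatory iff $\theta_Z\le\min_{a\in A_Z}p_Z(w_Z\mid a)$ for all $Z$. This too has probability (3).

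By inclusion–exclusion, the numbers (3) determine the distribution of the set of explanatory orders, as a fixed linear function of them. They are continuous where $P(w)>0$. By Theorem 1, the set of explanatory orders determines the causal order.

(b) Apply (3) to a single order, multiply by $P(w)$, and sum over $w$. Worlds with $P(w)=0$ also have $\prod_Zq_Z^\prec(w)=0$. So $\lambda(\prec)$ is the probability that $\prec$ is not explanatory for $M^{w,\theta}$. By Lemma 1(b),
$$\lambda({\prec}\cap{\prec'})-\lambda(\prec')=\Pr[\,{\prec'}\text{ is explanatory and }{\prec}\cap{\prec'}\text{ is not}\,].\tag{4}$$
There are finitely many orders, so (4) vanishes for all $\prec'$ iff $\prec$ is safe with probability 1. By Theorem 2, this holds iff $\prec$ contains every pair that has positive degree in some world.

(c) By Theorem 6(a), with probability at least $1-\delta$ the order $\prec_m$ is unsafe on a set of probability at most $\varepsilon$. That probability bounds (4) for every $\prec'$. It also bounds $\lambda(\prec_m)$, because safe orders are explanatory. ∎
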